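# A direct proof of the consistency of the total least squares estimator in a linear errors-in-variables model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shklyar's three theorems on the weak and strong consistency of the total least squares estimator are proved by a short elementary argument. The optimal correction of the data is compared with one explicit competitor, and the estimation error is read off from the resulting inequality. Generalized eigenvectors, perturbation theorems and angles between subspaces are not used. The rank condition on the error covariance matrix in the original theorems turns out to be unnecessary.

*Mathematics Subject Classification.* 62J05, 62H12, 62F12.

*Key words and phrases.* Total least squares, errors in variables, strong consistency, singular covariance matrix.

## 1. Introduction

Let row vectors $a_i\in\mathbb R^{1\times n}$ and $b_i\in\mathbb R^{1\times d}$ be observed according to

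$$
\begin{cases} a_i=a_i^0+\tilde a_i,\\ b_i=a_i^0X_0+\tilde b_i,\end{cases}
\qquad i=1,2,\dots \tag{1}
$$

The regressors $a_i^0$ are deterministic and unobserved, while $\tilde a_i$ and $\tilde b_i$ are measurement errors. The $n\times d$ matrix $X_0$ is to be recovered from the first $m$ observations. The *total least squares* (TLS) method makes the smallest correction to the data after which the linear relation holds exactly.

Shklyar [8, Theorems 4.1–4.3] proved that this estimator is consistent under conditions that involve the design only through the least eigenvalue of its Gram matrix. A revised and more detailed proof appeared in [9]. Both proofs pass through a generalized eigenvalue problem and a perturbation bound for its invariant subspaces.

We prove all three theorems directly from the minimization problem that defines the estimator. The argument does not use the rank condition (G.3) stated below. It therefore also confirms the suggestion, made at the end of [8], that this condition can be removed.

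Section 2 fixes the model and the estimator, and Section 3 reviews earlier work. The theorems are stated and proved in Section 4. The one classical moment inequality that we need is proved in Section 5.

## 2. The model and the estimator

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius inner product is $\langle M,N\rangle=\operatorname{tr}(M^\top N)$, with norm $\|\cdot\|_F$. For a random variable, $\|\xi\|_{L^r}=(\mathsf E|\xi|^r)^{1/r}$.

**2.1. Model.** Stack the first $m$ rows $a_i^0$ into a matrix $A_0$, the rows $[a_i\ \ b_i]$ into $C$, and the error rows $\tilde c_i=[\tilde a_i\ \ \tilde b_i]=(\delta_{ij})_{j=1}^{n+d}$ into $\widetilde C$. Then (1) becomes

$$
C=C_0+\widetilde C,\qquad C_0=A_0L,\qquad L=[I_n\ \ X_0].
$$

Put

$$
X^0_{\rm ext}=\begin{pmatrix}X_0\\-I_d\end{pmatrix},\qquad \lambda_m=\lambda_{\min}(A_0^\top A_0).
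$$

Each new observation adds a positive semidefinite matrix to $A_0^\top A_0$, so $\lambda_m$ is nondecreasing. The standing conditions of [8] are the following.

- **(G.1)** The vectors $\tilde c_1,\tilde c_2,\dots$ are independent.
- **(G.2)** They have mean zero and a common covariance matrix $\Sigma$, possibly singular.
- **(G.3)** $\operatorname{rank}(\Sigma X^0_{\rm ext})=d$.

For $r\ge1$ we also use the moment condition

- **(M$_r$)** $\sup_{i,j}\mathsf E|\delta_{ij}|^{2r}<\infty$.

**2.2. The TLS estimator.** Let $\operatorname{pinv}$ denote the pseudoinverse, and let $P_\Sigma$ be the orthogonal projector onto the column space of $\Sigma$. As in [8], one first solves

$$
\|\operatorname{pinv}(\Sigma^{1/2})\Delta^\top\|_F\to\min,\qquad (I-P_\Sigma)\Delta^\top=0,\qquad \operatorname{rank}(C-\Delta)\le n, \tag{2}
$$

and then finds $\widehat X$ from

$$
(C-\Delta)\widehat X_{\rm ext}=0,\qquad \widehat X_{\rm ext}=\begin{pmatrix}\widehat X\\-I_d\end{pmatrix}. \tag{3}
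$$

Any measurable choice of solutions is allowed. If (3) has no solution, $\widehat X$ is assigned an arbitrary value.

When $\Sigma=0$, we have $\Delta=\widetilde C=0$ almost surely, and $\widehat X=X_0$ as soon as $\lambda_m>0$. So assume that $s=\operatorname{rank}\Sigma\ge1$.

We standardize the errors. Write $\Sigma=U\Lambda U^\top$, where $U$ has $s$ orthonormal columns and $\Lambda$ is diagonal and positive definite. Set

$$
S=\Lambda^{1/2}U^\top,\qquad F=\widetilde CU\Lambda^{-1/2}.
$$

The rows $f_i$ of $F$ are independent, with mean zero and covariance matrix $I_s$. By (G.2), all the vectors $\tilde c_i(I-P_\Sigma)$ vanish almost surely. Discarding a null event, we have $\widetilde C=FS$ for all $m$.

The linear constraint in (2) says that $\Delta=DS$ for some $D\in\mathbb R^{m\times s}$. The objective then equals $\|UD^\top\|_F=\|D\|_F$. Thus (2) is the problem

$$
\|D\|_F\to\min,\qquad \operatorname{rank}(C-DS)\le n,\qquad\text{where } C=C_0+FS. \tag{4}
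$$

The feasible set is closed and contains $F$, so the minimum is attained.

## 3. Earlier results on consistency

Gleser [4] proved strong consistency when the errors are identically distributed and $m^{-1}A_0^\top A_0$ has a nonsingular limit. The next two results allow more general designs. We quote them as they are given in [8], under (G.1)–(G.3), and write $\kappa_m=\lambda_{\max}(A_0^\top A_0)/\lambda_m^2$.

**Theorem 3.1** (Gallo [3])**.** *Let $d=1$, and let the errors be identically distributed with finite fourth moments. If $m^{-1/2}\lambda_m\to\infty$ and $\kappa_m\to0$, then $\widehat X\to X_0$ in probability.*

**Theorem 3.2** (Kukush and Van Huffel [5])**.** *Assume* (M$_r$).

(a) *If $1\le r\le2$, $m^{-1/r}\lambda_m\to\infty$ and $\kappa_m\to0$, then $\widehat X\to X_0$ in probability.*

(b) *If $r\ge2$ and both $\sum_{m\ge m_0}(\sqrt m/\lambda_m)^r$ and $\sum_{m\ge m_0}\kappa_m^r$ converge for some $m_0$, then $\widehat X\to X_0$ almost surely.*

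Shklyar [8] removed the assumptions on $\kappa_m$ and added a strong consistency theorem for $r\le 2$. His proofs in [8] and [9] are the only ones known to us in this generality, and both assume (G.3). Their deterministic part has four stages:

1. identify the estimator with an invariant subspace of the matrix pencil $(C^\top C,\Sigma)$;
2. rescale by $(C_0^\top C_0+\lambda_mI)^{-1/2}$;
3. prove and apply a perturbation bound for generalized eigenspaces;
4. convert the resulting bound on canonical angles into one on $\widehat X-X_0$.

Related work has a different scope. Dashkov and Kukush [2] fit a hyperplane when the covariance matrix is proportional to the identity. Aishima [1] allows error-free rows and columns, but assumes identically distributed errors and convergence of the normalized Gram matrices.

Our proof uses the familiar "basic inequality" of least squares theory, which compares the criterion at the estimator with its value at the truth. For principal subspaces, Vu and Lei [11, Corollary 4.1] use such a comparison in place of perturbation theory. The Cauchy–Schwarz step in (6) below is also standard there; see Reiß and Wahl [6, Proposition 2.2]. From [8] we keep the separation of the noise into two terms, and the use of summable moments and of the monotonicity of $\lambda_m$ for almost sure convergence.

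## 4. Main results

The following statements are Theorems 4.1–4.3 of [8] with condition (G.3) deleted.

**Theorem 4.1.** *Assume* (G.1), (G.2) *and* (M$_r$) *for some $r\in[1,2]$. If $m^{-1/r}\lambda_m\to\infty$, then $\widehat X\to X_0$ in probability.*

**Theorem 4.2.** *Assume* (G.1), (G.2) *and* (M$_r$) *for some $r\ge2$. If $\sum_{m\ge m_0}(\sqrt m/\lambda_m)^r<\infty$ for some $m_0$, then $\widehat X\to X_0$ almost surely.*

**Theorem 4.3.** *Assume* (G.1), (G.2) *and* (M$_r$) *for some $r\in[1,2]$. If $\sum_{m\ge m_0}\lambda_m^{-r}<\infty$ for some $m_0$, then $\widehat X\to X_0$ almost surely.*

*Proof.* Under each set of hypotheses $\lambda_m\to\infty$, so we consider only those $m$ for which $\lambda_m>0$. Let $P$ be the orthogonal projector onto the column space of $A_0$. It is nonrandom and has rank $n$. Put

$$
R=F^\top F-mI_s,
$$

and let $D$ be any solution of (4). Steps 1–3 are deterministic.

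*1. Comparison with a feasible correction.* Let $V_0=\ker C_0$ and $V=\ker(C-DS)$. Then $\dim V\ge d=\dim V_0$, and

$$
v\in V\iff C_0v=(D-F)Sv. \tag{5}
$$

In particular, $V\cap\ker S=V_0\cap\ker S$, and hence $\dim SV\ge\dim SV_0$. The orthogonal projectors $Q$ and $Q_0$ of $\mathbb R^s$ onto $SV$ and $SV_0$ therefore satisfy $\operatorname{tr}Q\ge\operatorname{tr}Q_0$.

The matrix $FQ_0$ is feasible in (4), because $C-FQ_0S$ vanishes on the $d$-dimensional space $V_0$. Thus $\|DQ\|_F\le\|D\|_F\le\|FQ_0\|_F$, and

$$
\begin{aligned}
\|DQ\|_F^2-\|FQ\|_F^2
&\le\langle F^\top F,\,Q_0-Q\rangle\\
&=\langle R,\,Q_0-Q\rangle+m(\operatorname{tr}Q_0-\operatorname{tr}Q)\\
&\le\sqrt s\,\|R\|_F .
\end{aligned} \tag{6}
$$

In the last line we used $\|Q_0-Q\|_F\le\sqrt s$. This holds because the eigenvalues of the symmetric $s\times s$ matrix $Q_0-Q$ lie in $[-1,1]$.

*2. Expansion of the square.* Put $G=(D-F)Q$. By (5),

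$$
GSv=C_0v=A_0Lv,\qquad v\in V. \tag{7}
$$

Since $G=GQ$, the range of $G$ is $G(SV)$, which by (7) lies in the column space of $A_0$. So $PG=G$, and

$$
\langle FQ,G\rangle=\langle F,G\rangle=\langle PF,G\rangle.
$$

Substitute $DQ=FQ+G$ into (6):

$$
\sqrt s\,\|R\|_F\ \ge\ \|G\|_F^2+2\langle PF,G\rangle\ \ge\ \tfrac12\|G\|_F^2-2\|PF\|_F^2 .
$$

By (7) we also have $\lambda_m\|Lv\|^2\le\|GSv\|^2\le\|G\|_F^2\,\|\Sigma\|\,\|v\|^2$ for $v\in V$. Together these give

$$
\|Lv\|\le\eta_m\|v\|\quad(v\in V),\qquad
\eta_m:=\left(\|\Sigma\|\,\frac{4\|PF\|_F^2+2\sqrt s\,\|R\|_F}{\lambda_m}\right)^{1/2}. \tag{8}
$$

*3. The estimation error.* Suppose that $\eta_m<1$. If the last $d$ coordinates of $v\in V$ vanish, then $\|Lv\|=\|v\|$, and (8) forces $v=0$. The map from $V$ to $\mathbb R^d$ that takes the last $d$ coordinates is thus injective. Since $\dim V\ge d$, it is bijective, so (3) has exactly one solution.

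The columns of $\widehat X_{\rm ext}$ lie in $V$, and $L\widehat X_{\rm ext}=\widehat X-X_0$. By (8),

$$
\|\widehat X-X_0\|\le\eta_m\|\widehat X_{\rm ext}\|\le\eta_m\bigl(\|X^0_{\rm ext}\|+\|\widehat X-X_0\|\bigr).
$$

Hence

$$
\|\widehat X-X_0\|\le\frac{\eta_m}{1-\eta_m}\,\|X^0_{\rm ext}\|\qquad\text{whenever }\eta_m<1. \tag{9}
$$

The random variable $\eta_m$ does not depend on the choice of $D$. It is therefore enough to prove that

$$
\frac{\|PF\|_F^2}{\lambda_m}\to0\qquad\text{and}\qquad\frac{R}{\lambda_m}\to0, \tag{10}
$$

in probability or almost surely, as the theorem requires.

*4. Moments of the two noise terms.* Let (M$_r$) hold with $1\le r\le2$. Then $K=\sup_i(\mathsf E\|f_i\|^{2r})^{1/r}$ is finite. Write $P=(p_{ij})$ and separate the diagonal, as is usual for quadratic forms (see, e.g., [7]):

$$
\|PF\|_F^2=\operatorname{tr}(F^\top PF)=\sum_ip_{ii}\|f_i\|^2+2\sum_{i<j}p_{ij}\,f_if_j^\top .
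$$

Since $P$ is an orthogonal projector of rank $n$, we have $p_{ii}\ge0$ and $\sum_ip_{ii}=\sum_{i,j}p_{ij}^2=n$. By Minkowski's inequality, the diagonal term has $L^r$ norm at most $nK$.

The variables $f_if_j^\top$, $i<j$, have second moment $s$. They are pairwise orthogonal, because in the product of two different ones some index occurs exactly once. So the off-diagonal term has second moment $4s\sum_{i<j}p_{ij}^2\le2sn$. As $r\le2$, we obtain

$$
\bigl\|\,\|PF\|_F^2\,\bigr\|_{L^r}\le nK+\sqrt{2sn}, \tag{11}
$$

uniformly in $m$.

Next fix an entry $(k,l)$ of $R$. It has the form

$$
R_{kl}=\sum_{i=1}^m\xi_i,\qquad \xi_i=f_{ik}f_{il}-\mathsf Ef_{ik}f_{il}, \tag{12}
$$

where the $\xi_i$ are independent and centered, with $\|\xi_i\|_{L^r}\le2K$.

*End of the proof of Theorem 4.1.* By (11), $\|PF\|_F^2/\lambda_m\to0$ in $L^r$. By (12) and Lemma 5.1,

$$
\mathsf E\,|R_{kl}/\lambda_m|^r\le2(2K)^r\,m/\lambda_m^r\to0 .
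$$

Thus (10) holds in probability. ∎

*End of the proof of Theorem 4.2.* We show that this theorem is contained in the case $r=2$ of Theorem 4.3. Condition (M$_r$) implies (M$_2$), so we only need $\sum_{m\ge m_0}\lambda_m^{-2}<\infty$. This is immediate if $r=2$. If $r>2$, Young's inequality with exponents $r/2$ and $r/(r-2)$ gives

$$
\frac1{\lambda_m^2}=\frac m{\lambda_m^2}\cdot\frac1m\le\left(\frac{\sqrt m}{\lambda_m}\right)^r+m^{-r/(r-2)},
$$

and both terms on the right are summable. ∎

*End of the proof of Theorem 4.3.* By (11), the series $\sum_{m\ge m_0}(\|PF\|_F^2/\lambda_m)^r$ has finite expectation. Its terms therefore tend to zero almost surely.

For the variables in (12), Lemma 5.1 gives

$$
\sup_{m\ge m_0}\mathsf E\left|\sum_{i=m_0}^m\frac{\xi_i}{\lambda_i}\right|^r\le2(2K)^r\sum_{i\ge m_0}\lambda_i^{-r}<\infty .
$$

The partial sums on the left form an $L^1$-bounded martingale, so they converge almost surely. Since $\lambda_m\uparrow\infty$, Kronecker's lemma yields $R_{kl}/\lambda_m\to0$ almost surely. Thus (10) holds almost surely. ∎

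## 5. Auxiliary results

The last paragraph used two textbook facts. Doob's convergence theorem says that a martingale bounded in $L^1$ converges almost surely to a finite limit. Kronecker's lemma says that if $0<t_m\uparrow\infty$ and $\sum_ix_i/t_i$ converges, then $t_m^{-1}\sum_{i\le m}x_i\to0$.

The remaining ingredient is also classical. We include a well-known short proof.

**Lemma 5.1** (von Bahr and Esseen [10])**.** *Let $1\le r\le2$, and let $\xi_1,\dots,\xi_m\in L^r$ be independent with mean zero. Then*

$$
\mathsf E\Bigl|\sum_{i=1}^m\xi_i\Bigr|^r\le2\sum_{i=1}^m\mathsf E|\xi_i|^r .
$$

*Proof.* For $r=1$ use the triangle inequality. For $r>1$, the function $\varphi(x)=|x|^r$ has derivative $\varphi'(x)=r|x|^{r-1}\operatorname{sgn}x$, which satisfies $|\varphi'(x+t)-\varphi'(x)|\le2r|t|^{r-1}$. Integration in $t$ gives

$$
|x+y|^r\le|x|^r+\varphi'(x)\,y+2|y|^r .
$$

Put $x=\xi_1+\dots+\xi_{k-1}$ and $y=\xi_k$. The middle term on the right has mean zero by independence, and the claim follows by induction on $k$. ∎

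## Concluding remarks

The proof is simpler than the earlier ones in three places.

- Steps 1–3 replace all four deterministic stages of [8] and [9], including the identification of the estimator with a generalized eigenspace. The largest eigenvalue of $A_0^\top A_0$ never appears, because the cross term sees the design only through the projector $P$.
- A second moment computation in Step 4 replaces Rosenthal's inequality for exponents above two, which [8] uses for both strong consistency theorems.
- Theorem 4.2 is a special case of Theorem 4.3 and needs no probabilistic argument of its own.

Condition (G.3) says that $\dim SV_0=d$. Step 1 needs only $\dim SV\ge\dim SV_0$, which always holds. The theorems therefore extend to every covariance matrix $\Sigma$. For instance, they now cover models in which one response is measured exactly and depends only on exactly measured regressors.

The paper [9] also proves uniqueness of the minimizer $\Delta$ and treats other unitarily invariant norms. We have not addressed those questions. Uniqueness is not needed here, since the bound (9) holds for all minimizers of (2) at once.
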